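\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[page]{appendix}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}[lemma]{Proposition}

\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\tL}{\widetilde{\Lambda}}
\newcommand{\bL}{\boldsymbol{\Lambda}}
\newcommand{\eps}{\varepsilon}
\newcommand{\pad}[1]{\left]#1\right[}

\title{A short convergence proof for nonsymmetric\\
Gaussian belief propagation solvers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fanaskov proved that Gaussian belief propagation solves every walk-summable
linear system, symmetric or not, and extended the result to two-layer region
graphs. We give a short proof of both theorems that uses neither computation
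trees nor sums over walks. A message is read as an affine function that
predicts one unknown from another. If all predictions preserve an error
tolerance $\eps$, then after one sweep they preserve the tolerance $q\eps$,
where $q<1$ is a contraction factor of the Jacobi method. This single induction
shows that the algorithm never breaks down and that it converges geometrically
to the solution, in any order of updates. For region graphs it needs only that
the block Jacobi method contract in a block maximum norm. We also give direct
proofs of the two accompanying consistency theorems.
\end{abstract}

\section{Introduction}
Consider a system of $N$ real linear equations
\begin{equation}\label{system}
    \mb{A}\mb{x}=\mb{b}.
\end{equation}
The Jacobi method solves the $j$-th equation for $x_j$ after replacing every
other unknown by its current estimate. Its error is multiplied at each step by
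the matrix $\mb{R}$ with entries $R_{ij}=-(1-\delta_{ij})A_{ij}/A_{ii}$. Let
$|\mb{R}|$ be the matrix of their absolute values and $\rho$ the spectral
radius. Under the condition
\begin{equation}\label{ws}
    \rho(|\mb{R}|)<1,
\end{equation}
there are boxes centered at the solution that a Jacobi step sends into smaller
boxes. This is the classical reason why relaxation converges in any order of
updates \cite{CM}, \cite[ch.~6]{BT}.

Gaussian belief propagation (GaBP) is a solver of a different origin: it comes
from statistical inference \cite{WF,Shental}. For symmetric matrices, Weiss and
Freeman \cite{WF} proved its convergence under diagonal dominance by unrolling
the iteration into a computation tree. Malioutov, Johnson and Willsky
\cite{MJW} reached condition \eqref{ws}, known in this context as
walk-summability, by identifying the messages with sums over walks on that
tree. Fanaskov \cite{F} extended the algorithm and this proof to nonsymmetric
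matrices. His convergence theorem \cite[Theorem~2.2]{F} is our main subject. He
also proved a block version for generalized GaBP, which takes a further
argument that matches walks under refinement of the blocks.

Cai, Zhang and Fu \cite{CZF} obtained the nonsymmetric scalar theorem as well,
again by walk-sums. Moallemi and Van Roy \cite{MVR}, followed by Zhang and Fu
\cite{ZF}, treated convex minimization, and hence symmetric systems, by
bounding the influence of the leaves of the tree on its root. Trees and
walk-sums remain in use in recent extensions \cite{RA}. The closest argument to
ours that we know is due to Zhang, Cai and Fu \cite{ZCF}, who treat scalar GaBP
with parallel updates. They bound the pivots by one induction, pass to an error
equation on the computation tree, and estimate its solution layer by layer with
two auxiliary sequences of edge weights.

We show that the box argument for the Jacobi method applies to GaBP directly.
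Specifically, we:
\begin{itemize}
    \item prove the convergence theorem (Theorem~\ref{th:conv}) by one
    induction on the original graph, with no tree, no walks and no separate
    estimate of the pivots;
    \item prove the block theorem (Theorem~\ref{th:gconv}) by the same
    induction, under a weaker hypothesis than that of \cite{F};
    \item derive the consistency theorems (Theorems~\ref{th:cons}
    and~\ref{th:gcons}) from the fixed-point equations.
\end{itemize}
The only outside facts used are the Neumann series, the contraction principle
and the Schur complement formula.

Several ingredients have a history. Writing one unknown as an affine function
of its neighbor is the device of the Thomas algorithm for tridiagonal systems.
For symmetric problems these functions are the conditional minimizers of
\cite{ZF}. Messages are compared with the exact solution in \cite{MVR}, and the
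rescaled messages of \cite[eq.~18]{ZCF} are an algebraic relative of our
invariant. For parallel scalar GaBP the geometric rate is also known
\cite[Corollary~1]{ZCF}. Our contribution is the invariant \eqref{accurate}
and the observation that it suffices for the whole proof.

Section~\ref{sec:gabp} describes GaBP, relates it to the Jacobi method and
states the results. Section~\ref{sec:gen} does the same for generalized GaBP,
and Section~\ref{sec:concl} concludes. The proofs are in the appendices. The
complete proof of the main theorem consists of Section~\ref{sec:jacobi} and
Appendix~\ref{app:conv}.

\section{Gaussian belief propagation}\label{sec:gabp}
\subsection{Update rules}
Put $N(j)=\{k\neq j: A_{jk}\neq0\}$. The graph of $\mb{A}$ has a directed edge
$(k,j)$ for each $k\in N(j)$, and this edge carries two numbers $\tL_{kj}$ and
$m_{kj}$. As usual, all messages start from zero. If $(k,j)$ is not an edge,
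both symbols stand for zero at all times. Algorithm~\ref{alg:gabp} is the inner
step of \cite[Algorithm~1]{F}.

\begin{algorithm}[ht]
\caption{GaBP: processing of a node $j$.}\label{alg:gabp}
\begin{algorithmic}
    \STATE $\Sigma_j=A_{jj}+\sum_{k\in N(j)}\tL_{kj}A_{kj},\qquad
            M_j=b_j+\sum_{k\in N(j)}m_{kj}$
    \STATE $x_j\leftarrow M_j/\Sigma_j$
    \FOR{each edge $(j,i)$}
        \STATE $d_{ji}=\Sigma_j-\tL_{ij}A_{ij}$
        \STATE $\tL_{ji}\leftarrow-A_{ij}/d_{ji}$
        \STATE $m_{ji}\leftarrow\tL_{ji}(M_j-m_{ij})$
    \ENDFOR
\end{algorithmic}
\end{algorithm}

A \emph{sweep} is a finite sequence of steps during which every node is
processed at least once. Several nodes may be processed in one step, all of
them reading the messages available before that step. The order may change from
sweep to sweep. This includes the sequential, parallel and multicolor schedules
of \cite{F}. We write $\mb{x}^{(n)}$ for the estimate after $n\geq1$ sweeps.

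\subsection{GaBP from the Jacobi perspective}\label{sec:jacobi}
Assume that all $A_{jj}\neq0$, and denote the Jacobi update of the $j$-th
unknown by
\begin{equation}\label{jacobi}
    J_j(\mb{z})=A_{jj}^{-1}\Big(b_j-\sum_{k\in N(j)}A_{jk}z_k\Big).
\end{equation}
We combine the two numbers on an edge $(j,i)$ into the affine function
\begin{equation}\label{prediction}
    f_{ji}(t)=\big(\tL_{ji}A_{ji}\,t-m_{ji}\big)\big/A_{ij}
\end{equation}
and call it a \emph{prediction}. It is the value proposed for $x_j$ in the
event that $x_i=t$. Initially $f_{ji}=0$.

Let $T(y)$ be the value of $J_j$ at $z_k=f_{kj}(y)$, $k\in N(j)$. For a fixed
edge $(j,i)$, let $T_t(y)$ be the same value with $z_i$ set to $t$ instead.
Substitution of \eqref{prediction} into \eqref{jacobi} gives
\begin{subequations}\label{local}
\begin{align}
    A_{jj}\big(y-T(y)\big)&=\Sigma_j\,y-M_j,\label{local:a}\\
    A_{jj}\big(y-T_t(y)\big)&=d_{ji}\,y+A_{ji}\,t-(M_j-m_{ij}).\label{local:b}
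\end{align}
\end{subequations}
The second identity also holds when $i\notin N(j)$, since then
$A_{ji}=\tL_{ij}=m_{ij}=0$. If $d_{ji}\neq0$, the root of \eqref{local:b} is
$(M_j-m_{ij}-A_{ji}t)/d_{ji}$, which is \eqref{prediction} evaluated with the
updated messages. Hence:
\begin{enumerate}
    \item If $T$ has a unique fixed point, then $\Sigma_j\neq0$ and this point
    is the new $x_j$.
    \item If $T_t$ has a unique fixed point, then $d_{ji}\neq0$ and this point
    is the new $f_{ji}(t)$.
\end{enumerate}

\subsection{Guarantees for a nonsymmetric linear system}
We call a set of messages a \emph{steady state} if the processing of any node
is well defined and leaves the messages unchanged. The following two theorems
are from \cite{F}.

\begin{theorem}\label{th:cons}
In a steady state of Algorithm~\ref{alg:gabp}, the estimates $x_j=M_j/\Sigma_j$
satisfy $\mb{A}\mb{x}=\mb{b}$.
\end{theorem}

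Appendix~\ref{app:cons} verifies this by direct calculation.

\begin{theorem}\label{th:conv}
Suppose that $A_{ii}\neq0$ for all $i$ and $\rho(|\mb{R}|)<1$. Then $\mb{A}$ is
invertible, Algorithm~\ref{alg:gabp} never divides by zero, and
$\mb{x}^{(n)}\to\mb{x}^\star=\mb{A}^{-1}\mb{b}$ for every $\mb{b}$.
\end{theorem}

The proof in Appendix~\ref{app:conv} does not use Theorem~\ref{th:cons}. For
each $q$ with $\rho(|\mb{R}|)<q<1$ it provides a weighted maximum norm in which
\begin{equation}\label{rate}
    \|\mb{x}^{(n)}-\mb{x}^\star\|\leq q^n\|\mb{x}^\star\|.
\end{equation}

\section{Generalized GaBP solvers}\label{sec:gen}
\subsection{Two-layer region graphs}\label{sec:regions}
A region is a set of variables. A two-layer region graph consists of large
regions $L$ and small regions $l$. Each $l$ is joined to a nonempty set $P(l)$
of large regions that contain it, its parents, and $C(L)$ denotes the set of
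children of $L$. The counting numbers $c_L=1$ and $c_l=1-|P(l)|$ must satisfy
\begin{equation}\label{counting}
    \sum_{\text{regions }r\supseteq\{u,v\}}c_r=1
    \qquad\text{whenever $u=v$ or $A_{uv}\neq0$.}
\end{equation}
The standard definition \cite{YFW} also requires the regions containing any
given variable to form a connected subgraph. We use this only for consistency.

The convergence theorem of \cite{F} is formulated for the partition $F$ of the
variables into the small regions and the nonempty remainders
$L\setminus\bigcup_{l\in C(L)}l$. In particular, whenever $F$ is used, the
small regions are disjoint. We call the members of $F$ \emph{blocks}, denote
them by $i,j$, and put $N(i)=\{j\neq i:\mb{A}_{ij}\neq0\}$. Condition
\eqref{counting} then has two consequences.
\begin{enumerate}
    \item[(a)] The large regions that meet a small region are exactly its
    parents, and a remainder meets only one large region. Indeed, by
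    \eqref{counting} with $u=v$, a variable of $l$ lies in exactly $|P(l)|$
    large regions. A variable of a remainder therefore lies in no small
    region, and so in exactly one large region.
    \item[(b)] If $j\in N(i)$, exactly one large region contains both $i$ and
    $j$. Indeed, take $u\in i$ and $v\in j$ with $A_{uv}\neq0$. No small region
    contains both, so exactly one large region does, and large regions are
    unions of blocks.
\end{enumerate}
By (a), the connectedness requirement is automatic in this case.

\subsection{The algorithm}
A parent $L$ sends to its child $l$ a matrix $\bL_{Ll}$ and a vector
$\mb{m}_{Ll}$, both initially zero. On other matrices and vectors, subscripts
select rows and columns, and $\pad{\,\cdot\,}$ denotes padding with zeros.
Algorithm~\ref{alg:gen} is the inner step of \cite[Algorithm~2]{F}. Sweeps and
steady states are defined as before, with large regions in the role of nodes.

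\begin{algorithm}[ht]
\caption{Generalized GaBP: processing of a large region $L$.}\label{alg:gen}
\begin{algorithmic}
    \STATE $\mb{H}=\mb{A}_{LL}+\sum_{l\in C(L)}\sum_{K\in P(l)\setminus\{L\}}
            \pad{\bL_{Kl}}$
    \STATE $\mb{h}=\mb{b}_{L}+\sum_{l\in C(L)}\sum_{K\in P(l)\setminus\{L\}}
            \pad{\mb{m}_{Kl}}$
    \STATE $\mb{x}_L\leftarrow\mb{H}^{-1}\mb{h}$
    \FOR{$l\in C(L)$}
        \STATE $\mb{S}=\big((\mb{H}^{-1})_{ll}\big)^{-1}$
        \STATE $\bL_{Ll}\leftarrow\mb{S}-\mb{A}_{ll}
                -\sum_{K\in P(l)\setminus\{L\}}\bL_{Kl}$
        \STATE $\mb{m}_{Ll}\leftarrow\mb{S}\mb{x}_l-\mb{b}_l
                -\sum_{K\in P(l)\setminus\{L\}}\mb{m}_{Kl}$
    \ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Guarantees}
\begin{theorem}\label{th:gcons}
In a steady state of Algorithm~\ref{alg:gen}, the vectors $\mb{H}^{-1}\mb{h}$
computed by the large regions are restrictions of one vector $\mb{x}$, and
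$\mb{A}\mb{x}=\mb{b}$.
\end{theorem}

This is the consistency theorem of \cite[Section~3.4]{F}. We prove it in
Appendix~\ref{app:gcons}.

For convergence, suppose that the diagonal blocks $\mb{A}_{ii}$, $i\in F$, are
invertible. From now on $\mb{R}_{ij}=-\mb{A}_{ii}^{-1}\mb{A}_{ij}$ for distinct
blocks $i,j$, and $\mb{R}_{ii}=0$. Given a vector norm on each block, let
$\mb{Q}$ be the matrix of the operator norms $Q_{ij}=\|\mb{R}_{ij}\|$.

\begin{theorem}\label{th:gconv}
Suppose that all $\mb{A}_{ii}$, $i\in F$, are invertible and $\rho(\mb{Q})<1$.
Then $\mb{A}$ is invertible, all inverses in Algorithm~\ref{alg:gen} exist, and
$\mb{x}^{(n)}\to\mb{x}^\star=\mb{A}^{-1}\mb{b}$ for every $\mb{b}$.

In place of $\rho(\mb{Q})<1$, it is enough that for some norms $|\cdot|_i$ on
the blocks and some $0<q<1$,
\begin{equation}\label{contraction}
    \Big|\sum_{j\in N(i)}\mb{R}_{ij}\mb{z}_j\Big|_i
    \leq q\max_{j\in N(i)}|\mb{z}_j|_j\qquad\text{for all $i$ and $\mb{z}$,}
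\end{equation}
where an empty maximum is zero. Then \eqref{rate} holds with
$\|\mb{z}\|=\max_i|\mb{z}_i|_i$.
\end{theorem}

The first paragraph is the convergence theorem of \cite[Section~3.4]{F}. Both
paragraphs are proved in Appendix~\ref{app:gconv}. The second one yields the
corollary that accompanies the theorem in \cite{F}, without its assumption that
the blocks be invertible.

\begin{corollary}
Under the hypotheses of Theorem~\ref{th:conv}, generalized GaBP converges to
$\mb{x}^\star$ on every two-layer region graph with disjoint small regions.
\end{corollary}
\begin{proof}
Take the weights \eqref{weights} and put $|\mb{y}|_i=\max_{v\in i}|y_v|/w_v$.
Suppose that $\mb{A}_{ii}\mb{y}+\sum_{j\in N(i)}\mb{A}_{ij}\mb{z}_j=0$, and let
$s=\max_{j\in N(i)}|\mb{z}_j|_j$. Applying \eqref{weights} to each scalar row
gives $|\mb{y}|_i\leq q\max(|\mb{y}|_i,s)$, so $|\mb{y}|_i\leq qs$. For
$\mb{z}=0$ this shows that $\mb{A}_{ii}$ is invertible, and for general
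$\mb{z}$ it is \eqref{contraction}.
\end{proof}

The walk-sum method also shows that the messages themselves have limits. Our
proofs do not need this fact, but we recover it in Appendix~\ref{app:messages}.

\section{Conclusions}\label{sec:concl}
GaBP and its two-layer generalization solve local Jacobi equations in which
neighboring unknowns are replaced by affine predictions. A prediction that
respects the boxes around the solution is as good an input for the Jacobi map
as a number taken from those boxes. For this reason the classical convergence
proof carries over, together with its rate and its freedom in the order of
updates.

The resulting rate is only an upper bound. It does not reflect the finite
termination of GaBP on trees, and finer estimates for the scalar parallel
schedule can be found in \cite{ZCF}. Whether other invariant families of sets
can explain the behavior of GaBP as a multigrid smoother, observed in \cite{F},
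is a question we leave open.

\begin{appendices}

\section{Consistency of GaBP}\label{app:cons}
\begin{proof}[Proof of Theorem~\ref{th:cons}]
For $j\neq i$ put $u_{ji}=\tL_{ji}A_{ji}x_i-m_{ji}-A_{ij}x_j$. Since
$\Sigma_ix_i=M_i$, we have $\sum_{j\neq i}u_{ji}=b_i-(\mb{A}\mb{x})_i$. So it
suffices to show that all $u_{ji}$ vanish. This is clear if $(j,i)$ is not an
edge.

In a steady state, all pairs $j\neq i$, edges or not, satisfy
\begin{equation}\label{steady}
    -A_{ij}=\tL_{ji}(\Sigma_j-\tL_{ij}A_{ij}),\qquad
    m_{ji}=\tL_{ji}(\Sigma_jx_j-m_{ij}).
\end{equation}
Inserting these into the definition of $u_{ji}$ gives
\[
    u_{ji}=\tL_{ji}\big(A_{ji}x_i+m_{ij}-\tL_{ij}A_{ij}x_j\big)
    =-\tL_{ji}u_{ij}.
\]
Using this twice, we get $(1-\tL_{ji}\tL_{ij})u_{ji}=0$. On an edge $(j,i)$ the
first factor is nonzero, because \eqref{steady} gives $\tL_{ji}\neq0$ and
$A_{ij}(1-\tL_{ji}\tL_{ij})=-\tL_{ji}\Sigma_j\neq0$.
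\end{proof}

\section{Convergence of GaBP}\label{app:conv}
We use one elementary fact, here only for intervals on the real line.

\begin{lemma}\label{lem:ball}
Let $T$ be an affine map of a finite-dimensional normed space to itself. If $T$
sends a closed ball of radius $\eps>0$ into the concentric ball of radius
$q\eps$, where $q<1$, then $T$ has exactly one fixed point, and this point lies
in the smaller ball.
\end{lemma}
\begin{proof}
Let $c$ be the center. The linear part of $T$ sends $u$ to
$\frac12\big(T(c+u)-T(c-u)\big)$, which has norm at most $q\eps$ when
$\|u\|\leq\eps$. So $T$ is a contraction. Its iterates starting from $c$ stay
in the smaller ball, and so does their limit.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:conv}]
Fix $q$ with $\rho(|\mb{R}|)<q<1$, and let $\mb{1}$ be the vector of ones. Then
\begin{equation}\label{weights}
    \mb{w}=\sum_{n\geq0}q^{-n}|\mb{R}|^n\mb{1}
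    \quad\text{satisfies}\quad \mb{w}>0,\quad|\mb{R}|\mb{w}\leq q\mb{w}.
\end{equation}
Thus $\|\mb{R}\|\leq q$ in the norm $\|\mb{z}\|=\max_j|z_j|/w_j$, so
$\mb{I}-\mb{R}$ and $\mb{A}$ are invertible. Let $B_j(\eps)$ be the interval
$|z-x_j^\star|\leq\eps w_j$. Since
$J_j(\mb{z})-x_j^\star=\sum_kR_{jk}(z_k-x_k^\star)$,
\begin{equation}\label{boxes}
    z_k\in B_k(\eps)\ \text{ for all }k\in N(j)
    \quad\Longrightarrow\quad J_j(\mb{z})\in B_j(q\eps).
\end{equation}
Call a prediction $f_{ji}$ \emph{$\eps$-accurate} if
\begin{equation}\label{accurate}
    f_{ji}\big(B_i(\eps)\big)\subseteq B_j(\eps).
\end{equation}
The initial predictions are zero, so they are $\eps_0$-accurate for any
$\eps_0>\|\mb{x}^\star\|$.

Suppose that all predictions are $\eps$-accurate when node $j$ is processed.
By \eqref{accurate} and \eqref{boxes}, the map $T$ of Section~\ref{sec:jacobi}
sends $B_j(\eps)$ into $B_j(q\eps)$. So does $T_t$, for every edge $(j,i)$ and
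every $t\in B_i(\eps)$. By Lemma~\ref{lem:ball}, each of these maps has a
unique fixed point, which lies in $B_j(q\eps)$. By the two observations after
\eqref{local}, no denominator vanishes, and the new values satisfy
\begin{equation}\label{step}
    x_j\in B_j(q\eps),\qquad f_{ji}\big(B_i(\eps)\big)\subseteq B_j(q\eps).
\end{equation}

The inclusion in \eqref{step} makes the new prediction both $\eps$-accurate and
$q\eps$-accurate. Hence $\eps$-accuracy persists during a sweep, and at its end
all predictions are $q\eps$-accurate. By induction,
$x_j^{(n)}\in B_j(q^n\eps_0)$ for all $j$ and $n\geq1$. Letting $\eps_0$
decrease to $\|\mb{x}^\star\|$ gives \eqref{rate}.
\end{proof}

\section{Consistency of generalized GaBP}\label{app:gcons}
The calculation below is a linear form of the reparameterization property of
belief propagation \cite{WJW}.

\begin{proof}[Proof of Theorem~\ref{th:gcons}]
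Write $\mb{H}^L$, $\mb{h}^L$ for the matrix and the vector formed by $L$, and
$\mb{x}^L=(\mb{H}^L)^{-1}\mb{h}^L$. For a small region put
\[
    \mb{H}^l=\mb{A}_{ll}+\sum_{K\in P(l)}\bL_{Kl},\qquad
    \mb{h}^l=\mb{b}_l+\sum_{K\in P(l)}\mb{m}_{Kl}.
\]
In a steady state, the updates from $L$ to $l$ say that $\mb{H}^l$ equals the
invertible matrix $\mb{S}$ and that $\mb{H}^l(\mb{x}^L)_l=\mb{h}^l$. So all
parents of $l$ agree on $l$. The regions containing a given variable are
connected, hence the $\mb{x}^L$ are restrictions of one vector $\mb{x}$. Now
$\mb{H}^r\mb{x}_r=\mb{h}^r$ for every region $r$, large or small, and therefore
\[
    0=\sum_r c_r\pad{\mb{H}^r\mb{x}_r-\mb{h}^r}=\mb{A}\mb{x}-\mb{b}.
\]
To see the last equality, note that a message to $l$ occurs in $|P(l)|-1$ large
regions, and in $l$ with the coefficient $1-|P(l)|$, so it cancels. By
\eqref{counting}, each nonzero entry of $\mb{A}$ and $\mb{b}$ has total
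coefficient one.
\end{proof}

\section{Convergence of generalized GaBP}\label{app:gconv}
We first restate Section~\ref{sec:jacobi} for blocks and then repeat the
induction of Appendix~\ref{app:conv}.

\subsection{Jacobi perspective}\label{app:gjacobi}
The block Jacobi update is
$J_i(\mb{z})=\mb{A}_{ii}^{-1}\mb{b}_i+\sum_{j\in N(i)}\mb{R}_{ij}\mb{z}_j$.
A prediction is now an affine map $f_{jl}$ from vectors on a small region $l$
to vectors on a block $j\in N(l)$. We say that predictions \emph{represent} the
messages if
\begin{equation}\label{represent}
    \bL_{Kl}\mb{t}-\mb{m}_{Kl}
    =\sum_{j\in N(l),\ j\subseteq K}\mb{A}_{lj}f_{jl}(\mb{t})
    \qquad\text{for all $l$, $K\in P(l)$ and $\mb{t}$.}
\end{equation}
By (a) and (b) of Section~\ref{sec:regions}, each $f_{jl}$ occurs in exactly
one message. The zero predictions represent the initial messages.

Assume \eqref{represent} and fix a large region $L$. Define an affine map $T$
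on vectors $\mb{y}=(\mb{y}_i)_{i\subseteq L}$ by
\begin{equation}\label{blockT}
    T(\mb{y})_i=J_i(\mb{z}),\quad\text{where for $j\in N(i)$}\quad
    \mb{z}_j=\begin{cases}
        \mb{y}_j,& j\subseteq L,\\
        f_{ji}(\mb{y}_i),& j\not\subseteq L.
    \end{cases}
\end{equation}
By (a) and (b), the second case arises only when $i$ is a small region, and the
predictions it uses are exactly those in the messages to $i$ from the parents
other than $L$. Consequently
\begin{equation}\label{blocklocal}
    \mb{A}_{ii}\big(\mb{y}_i-T(\mb{y})_i\big)=(\mb{H}\mb{y}-\mb{h})_i
    \qquad\text{for all blocks }i\subseteq L.
\end{equation}
So if $T$ has a unique fixed point, then $\mb{H}$ is invertible and this point
is the new $\mb{x}_L$.

Next, fix $l\in C(L)$ and put $r=L\setminus l$. (If $r$ is empty, the message
from $L$ to $l$ stays zero and contains no prediction.) Let $T_{\mb{t}}$ be the
map on vectors $\mb{y}_r$ obtained from $T$ by setting $\mb{y}_l=\mb{t}$ and
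discarding the component $l$ of the output. Suppose that both $T$ and
$T_{\mb{t}}$ have unique fixed points. By \eqref{blocklocal}, $\mb{H}_{rr}$ is
invertible, and the fixed point of $T_{\mb{t}}$ is
\[
    \mb{y}(\mb{t})=\mb{H}_{rr}^{-1}(\mb{h}_r-\mb{H}_{rl}\mb{t}).
\]
As $\mb{H}$ and $\mb{H}_{rr}$ are invertible, so is the Schur complement
$\mb{H}_{ll}-\mb{H}_{lr}\mb{H}_{rr}^{-1}\mb{H}_{rl}$, and its inverse is
$(\mb{H}^{-1})_{ll}$. Thus $\mb{S}$ exists and equals this complement. It
follows that
\[
    \mb{H}_{ll}\mb{t}+\mb{H}_{lr}\,\mb{y}(\mb{t})-\mb{h}_l
    =\mb{S}(\mb{t}-\mb{x}_l),
\]
because both sides have the linear part $\mb{S}$ and vanish at
$\mb{t}=\mb{x}_l$. The small regions are disjoint, so
$\mb{H}_{lr}=\mb{A}_{lr}$ and the new messages are
$\bL_{Ll}=\mb{S}-\mb{H}_{ll}$ and $\mb{m}_{Ll}=\mb{S}\mb{x}_l-\mb{h}_l$. The
last identity therefore reads
\[
    \bL_{Ll}\mb{t}-\mb{m}_{Ll}=\mb{A}_{lr}\,\mb{y}(\mb{t}).
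\]
Hence \eqref{represent} is preserved if, for $j\in N(l)$ with $j\subseteq L$,
we take the new $f_{jl}(\mb{t})$ to be the component $j$ of $\mb{y}(\mb{t})$.

\subsection{The induction}
\begin{proof}[Proof of Theorem~\ref{th:gconv}]
If $\rho(\mb{Q})<q<1$, formula \eqref{weights} with $\mb{Q}$ in place of
$|\mb{R}|$ gives $\mb{w}>0$ with $\mb{Q}\mb{w}\leq q\mb{w}$. By the triangle
inequality, the norms $|\cdot|_i=\|\cdot\|/w_i$ satisfy \eqref{contraction}. So
we assume only \eqref{contraction}.

The block matrix $(\mb{R}_{ij})$ then has norm at most $q$, and $\mb{A}$ is
invertible. For a union of blocks $U$, let $B_U(\eps)$ be the closed ball of
radius $\eps$ around $\mb{x}^\star_U$ in the norm
$\max_{i\subseteq U}|\cdot|_i$. By \eqref{contraction}, implication
\eqref{boxes} holds for blocks. Define $\eps$-accuracy by \eqref{accurate}. The
zero predictions are $\eps_0$-accurate for any $\eps_0>\|\mb{x}^\star\|$.

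Suppose that the messages are represented by $\eps$-accurate predictions when
$L$ is processed. By \eqref{accurate} and \eqref{boxes}, $T$ sends $B_L(\eps)$
into $B_L(q\eps)$, and for $l\in C(L)$ and $\mb{t}\in B_l(\eps)$ the map
$T_{\mb{t}}$ sends $B_r(\eps)$ into $B_r(q\eps)$. By Lemma~\ref{lem:ball} and
Appendix~\ref{app:gjacobi}, all inverses exist, the new messages are
represented by the new predictions, and
\[
    \mb{x}_L\in B_L(q\eps),\qquad
    f_{jl}\big(B_l(\eps)\big)\subseteq B_j(q\eps).
\]
The new predictions are thus both $\eps$-accurate and $q\eps$-accurate. Every
prediction and every component of $\mb{x}$ is renewed during a sweep. By
induction, after $n$ sweeps all predictions are $q^n\eps_0$-accurate and
$\|\mb{x}^{(n)}-\mb{x}^\star\|\leq q^n\eps_0$. This gives \eqref{rate}.
\end{proof}

\section{Convergence of the messages}\label{app:messages}
This supplement justifies stopping criteria that monitor the messages rather
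than the residual.

\begin{prop}
Assume the hypotheses of Theorem~\ref{th:conv} or Theorem~\ref{th:gconv}. If
all sweeps are identical and process each node, respectively each large region,
once, then the messages converge.
\end{prop}
\begin{proof}
Write $\|\cdot\|$ for the weighted maximum norm of the corresponding proof,
restricted to the variables at hand. The linear parts $G_{ji}$ of the
predictions are the predictions of the run with $\mb{b}=0$. In that run
$\mb{x}^\star=0$, and the predictions are $\eps$-accurate for every $\eps>0$.
Hence $\|G_{ji}t\|\leq\|t\|$, and the fixed point $y$ of any map $T_t$
satisfies $\|y\|\leq q\|t\|$.

Compare two copies $G$ and $G'$ of this run, with $G$ ahead by $p$ sweeps.
Suppose that all pairs of corresponding predictions satisfy
\begin{equation}\label{close}
    \|G_{ji}t-G'_{ji}t'\|\leq\max\big(\|t-t'\|,\ \delta\|t\|\big)
    \qquad\text{for all }t,t'.
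\end{equation}
At the start $G'=0$, so this holds with $\delta=1$. In an update, let $y$ and
$y'$ be the fixed points of $T_t$ and $T'_{t'}$ in the two copies. Subtract
their equations and use \eqref{close} together with \eqref{weights} or
\eqref{contraction}. This gives
\[
    \|y-y'\|\leq q\max\big(\|t-t'\|,\ \|y-y'\|,\ \delta\|y\|\big).
\]
The middle term can be dropped because $q<1$. Since $\|y\|\leq q\|t\|$, the new
predictions satisfy \eqref{close} with $q^2\delta$ in place of $\delta$. Taking
$t=t'$ after $n$ sweeps, we obtain
$\|G_{ji}^{(n+p)}-G_{ji}^{(n)}\|\leq q^{2n}$ for all $p$. So the linear parts
converge.

For general $\mb{b}$, accuracy gives $f_{ji}(x_i^\star)\to x_j^\star$, so the
predictions converge. By \eqref{represent} and \eqref{prediction}, so do
$\bL_{Ll}$, $\mb{m}_{Ll}$ and $m_{ji}$. Finally, in the scalar case
$d_{ji}=A_{jj}+\sum_{k\in N(j)\setminus\{i\}}A_{jk}G_{kj}$ converges, and
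$|G_{kj}|\leq w_k/w_j$ gives $|d_{ji}|\geq(1-q)|A_{jj}|$. Hence
$\tL_{ji}=-A_{ij}/d_{ji}$ converges too.
\end{proof}

\end{appendices}
\end{document}
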